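# Gaussian testing rates of convex bodies and the complex growth of their boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We test the uniform law on a known convex body in fixed dimension $d\ge2$ against all log-concave laws. Separation is measured in total variation, and the $N$ observations carry Gaussian noise of known standard deviation $\sigma$. At fixed noise the ball and the cube are known to have separation $N^{-1/4}$. We relate this rate to the continuation of the boundary to $\mathbb C^d$.

If the boundary consists of regular zeros of an entire function of order $\rho\ge2$, the separation is at most $N^{-1/(2+\rho)+o(1)}$, and no better exponent follows from the order alone. Conversely, for a smooth positively curved body, the rate $N^{-1/4}$ forces the boundary into the zero set of a nonzero entire function of order at most two. In dimensions two and three, such a body has this rate for $\sigma<(2\tau)^{-1/2}$ and does not have it for $\sigma>(2\tau)^{-1/2}$. Here $\tau$ is the infimal type, at order two, of its entire defining functions.

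For $\sigma\le N^{-1/5}$, every convex body has separation $\max\{N^{-1/2},(\sigma^3/N)^{1/4}\}$. The exponent $1/5$ is sharp over bodies with given inner and outer radii, and we find their worst-case rate for $N^{-\alpha}\le\sigma\le1$ whenever $\alpha<1/5$.

## Contents

1. Introduction
2. Testing an arbitrary convex body under vanishing noise
3. Polynomial rates from entire defining functions
4. The critical noise level for the rate of the ball

## 1 Introduction

Schubr [1] showed that the uniform ball and cube can be tested against isotropic log-concave alternatives at separation $\max\{N^{-1},(\sigma^3/N)^{1/4}\}$. At fixed noise this is a polynomial rate, although Gaussian deconvolution usually has logarithmic rates. The lower bound in [1] holds for every isotropic convex body. The upper bounds use the equation of the sphere and the product structure of the cube, so they leave open which bodies have this rate.

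Section 2 shows that all convex bodies share the noise term $(\sigma^3/N)^{1/4}$ up to $\sigma=N^{-1/5}$, and finds the worst case above this threshold. Section 3 obtains polynomial rates at fixed noise from the growth of an entire function vanishing on the boundary. Section 4 proves a converse for smooth positively curved bodies: it constructs such an entire function from the rate $N^{-1/4}$ alone.

Throughout, $K\subset\mathbb R^d$ is a convex body, $d\ge2$ is fixed, and $g=g_K=\mathbf 1_K/|K|$. The alternative $f$ is any log-concave probability density. Let $\gamma_\sigma$ be the centered Gaussian law with covariance $\sigma^2I_d$, and put $p=f*\gamma_\sigma$ and $q=g*\gamma_\sigma$. With $\mathrm{TV}(f,g)=\frac12\int|f-g|$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, define the inverse modulus
$$\omega_K(\sigma,\epsilon)=\sup\{\mathrm{TV}(f,g):H(p,q)\le\epsilon\}.$$
It is nondecreasing in $\sigma$ by data processing.

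Fix positive error bounds with sum below one. The separation $r_K(\sigma,N)$ is the infimum of those $r$ for which $N$ independent observations from $p$ can test $f=g$ against $\mathrm{TV}(f,g)\ge r$ within these bounds.

We do not prescribe the mean or covariance of $f$. For this reason our noiseless rate is $N^{-1/2}$. Section 4.5 shows that prescribing them does not affect the results at fixed noise.

## 2 Testing an arbitrary convex body under vanishing noise

We place an odd test function at each supporting hyperplane and weight it by the flatness of the nearby boundary. On average, a convex boundary is flat to within $\ell^2$ at scale $\ell$. This is the only loss relative to the ball, and an oscillating boundary shows that it can occur.

### 2.1 Results

For $R\ge2$, let $\mathcal K_R$ be the class of convex bodies with $B(0,1/R)\subset K\subset B(0,R)$. Put
$$L=\log(1/\epsilon),\qquad \lambda=\frac{\log(1+\sigma\sqrt L)}{L}.$$

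**Theorem 2.1.** *Uniformly over $K\in\mathcal K_R$, $0\le\sigma\le1$ and small $\epsilon$,*
$$c\max\{\epsilon,\sigma^{3/4}\epsilon^{1/2}\}\le\omega_K(\sigma,\epsilon)\le C\max\{\epsilon,\sigma^{3/4}\epsilon^{1/2},\sigma^2\}.$$
*Moreover $\sup_{K\in\mathcal K_R}\omega_K(\sigma,\epsilon)\ge c\lambda^2$. For each fixed $0<\alpha<1/5$,*
$$\sup_{K\in\mathcal K_R}\omega_K(\sigma,\epsilon)\asymp\lambda^2\qquad(\epsilon^{2\alpha}\le\sigma\le1).$$
*The same bounds hold for $r_K(\sigma,N)$ with $\epsilon=N^{-1/2}$. In particular,*
$$r_K(\sigma,N)\asymp\max\{N^{-1/2},(\sigma^3/N)^{1/4}\}\qquad(\sigma\le N^{-1/5}).$$
*The constants depend only on $d$, $R$, $\alpha$ and the error bounds.*

In the remaining window $N^{-1/5}\le\sigma\le N^{-1/5+o(1)}$, the worst-case bounds differ by a factor $O(\log N)$.

**Corollary 2.2.** *For fixed $0<\sigma\le1$, the minimax risk $\inf_{\widehat K}\sup_{K\in\mathcal K_R}\mathbb E|\widehat K\triangle K|$ from $N$ observations of $g_K*\gamma_\sigma$ is of order $(\log\log N/\log N)^2$.*

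For this estimation problem, Brunel, Klusowski and Yang [2] prove the upper bound $\log\log N/\sqrt{\log N}$ in Hausdorff distance. Their oscillating boundaries give the lower bound $(\log N)^{-2-\delta}$ for every $\delta>0$, also in symmetric difference. The corollary closes the gap for the latter loss. The positive band-limited kernel, the secant comparison and the odd endpoint test used below adapt one-dimensional devices of [1].

### 2.2 Statistics and decoders

All our statistics are bounded or polynomial. Say that a statistic $\phi$ *accepts* $f$ at level $\epsilon$ if
$$\Big|\int\phi\,(p-q)\Big|\le\epsilon\big(\|\phi\|_{L^2(p)}+\|\phi\|_{L^2(q)}\big).$$
If $H(p,q)\le\epsilon$, then every statistic accepts $f$, by Cauchy–Schwarz.

Given $k$ statistics, reject the null when some sample mean differs from its null mean by more than $\epsilon\|\phi\|_{L^2(q)}$. By Chebyshev's inequality, the type I error is at most $k/(N\epsilon^2)$. The type II error is at most $1/(N\epsilon^2)$ for every $f$ that some statistic does not accept.

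Thus, to bound both $\omega_K$ and $r_K$ from above, it suffices to bound
$$t=\mathrm{TV}(f,g)$$
for all $f$ accepted by a list of statistics of bounded length. For lower bounds, the product Hellinger inequality gives
$$r_K(\sigma,N)\ge\omega_K(\sigma,cN^{-1/2}).\tag{1}$$

A *decoder* of $\psi$ is a statistic $\phi$ with $\phi*\gamma_\sigma=\psi$, so that $\int\phi(p-q)=\int\psi(f-g)$. If $\psi$ is integrable with Fourier support in $B(0,1/\ell)$, Fourier division gives a bounded decoder with
$$\|\phi\|_2\le e^{\sigma^2/(2\ell^2)}\|\psi\|_2.\tag{2}$$

A polynomial $T$ has the Hermite decoder $\phi=e^{-\sigma^2\Delta/2}T$, as in [3]. Let $X\sim f$, and let $Z$ be an independent standard complex Gaussian vector in $\mathbb C^d$. The Bargmann isometry gives
$$\|\phi\|_{L^2(p)}^2=\mathbb E\sum_\nu\frac{\sigma^{2|\nu|}}{\nu!}|\partial^\nu T(X)|^2=\mathbb E|T(X+\sigma Z)|^2.\tag{3}$$
Write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. Since $\mathbb E|Z|^{2k}=(k+d-1)!/(d-1)!$, we have $\|Z\|_{2k}\sim\sqrt{k/e}$.

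We use two forms of Borell's lemma for log-concave laws [4, Section 2.4]. First, $\|X\|_k\le C(k/j)\|X\|_j$ for $k\ge j\ge1$. Second, if $\mathbb P(|X|>R)=m<1$ and $b>1$, then $\mathbb P(|X|>bR)\le(m/(1-m))^{(b+1)/2}$.

**Lemma 2.3.** *There is $C_0$ with the following property. Let $K\in\mathcal K_R$, let $M$ be even, and suppose $\epsilon(C_0(1+\sigma\sqrt M))^M\le1$. If the decoder of $|x|^M$ accepts $f$, then $\|X\|_M\le2R$ and $\|X\|_{6M}\le C$.*

*Proof.* Put $b=\max(R,\|X\|_M)$. By (3) and Borell's lemma, the decoder has norm at most $(C(1+\sigma\sqrt M)b)^M$ under both $p$ and $q$. For $C_0=4C$, acceptance gives $\|X\|_M^M\le R^M+b^M/2$, so $b\le2R$. Borell's lemma gives the second bound. □

### 2.3 Localization and a bound on the density

**Lemma 2.4.** *Fix $t_0,\sigma_0>0$. There are finitely many functions whose decoders have the following property, uniformly over $K\in\mathcal K_R$, $\sigma\le\sigma_0$ and small $\epsilon$: every $f$ accepted by all of them has $t\le t_0$.*

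*Proof.* Take a sequence $(\psi_i)$ of band-limited Schwartz functions that is dense in $C_0(\mathbb R^d)$. The decoder of each $\psi_i$ is bounded uniformly in $\sigma\le\sigma_0$.

If the assertion fails, there are $K_j$ and $f_j$ with $\mathrm{TV}(f_j,g_{K_j})>t_0$ and $\int\psi_i(f_j-g_{K_j})\to0$ for each $i$. By Blaschke selection we may assume $g_{K_j}\to g_K$ in $L^1$. Then $f_j\to g_K$ vaguely, and hence weakly. Log-concave densities that converge weakly to a density converge in $L^1$ [5, Proposition 2]. This is a contradiction. □

From now on these statistics belong to every list, and $t_0$ is a sufficiently small constant.

Choose $x_0,\dots,x_{d+1}\in B(0,1/(2R))$ so that $0$ and $x_0$ are interior to the simplex spanned by $x_1,\dots,x_{d+1}$. Let $\chi_i$ be continuous probability densities supported in sufficiently small balls about these points. Put
$$D=\max_i\Big|\int\chi_i(f-g)\Big|\le Ct.$$

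**Lemma 2.5.** *If $K\in\mathcal K_R$ and $t\le t_0$, then*
$$f\le C,\qquad f(x)\le|K|^{-1}e^{CD(1+|x|)},\qquad f(0)\ge|K|^{-1}e^{-CD}.\tag{4}$$

*Proof.* The convex set $\{f\ge1/(2|K|)\}$ omits a part of $K$ of volume at most $2|K|t$. It therefore contains $B(0,3/(4R))$, since otherwise a separating halfspace would remove a fixed volume from $K$. For any $x$, log-concavity now gives $f\ge c\sqrt{f(x)}$ on a ball of fixed radius about $x/2$. Hence $f\le C$.

Put $W=\log(|K|f)$. By continuity, the ball supporting $\chi_i$ contains a point $y_i$ with $|W(y_i)|\le CD$. By concavity, $W\ge-CD$ on the simplex spanned by $y_1,\dots,y_{d+1}$. This simplex contains $0$ and a ball of fixed radius about $y_0$. Thus a supergradient of $W$ at $y_0$ has norm at most $CD$, and its supporting inequality gives the upper bound. □

### 2.4 An inverse inequality at one scale

**Proposition 2.6.** *There is $\ell_0>0$ with the following property. For $K\in\mathcal K_R$ and $0<\ell\le\ell_0$, there are $d+4$ integrable functions $\psi_i$, with Fourier support in $B(0,1/\ell)$ and $\|\psi_i\|_2\le C$, such that every $f$ with $t\le t_0$ satisfies*
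$$t\le C\big(\ell^2+\Gamma+\ell^{3/4}\Gamma^{1/2}\big),\qquad\Gamma=\max_i\Big|\int\psi_i(f-g)\Big|.\tag{5}$$

Let $u$ be the gauge of $K$ and put $s=u-1$. Then $1/R\le|\nabla u|\le R$ almost everywhere. Define a measure $\mu$ on $\partial K$ by $dx=r^{d-1}dr\,\mu(dz)$ for $x=rz$. It is comparable to surface measure.

Let $\kappa$ be a strictly positive Schwartz probability density with Fourier support in the unit ball. One is obtained by convolving the square of a band-limited function with a Gaussian. Write $\kappa_\ell=\ell^{-d}\kappa(\cdot/\ell)$.

#### 2.4.1 Reduction to a thin exterior shell

Fix a small $\theta>0$. The first $d+2$ functions are fixed band-limited Schwartz functions within $\theta$ of the $\chi_i$ in the uniform norm. Then $D\le\Gamma+2\theta t$. By (4) and mass balance,
$$t\le\int_{K^c}f+C(\Gamma+\theta t).$$

The next function is $\psi=\mathbf 1_{(1+A\ell)K}*\kappa_\ell$. For a large fixed $A$, we have $\psi\ge1-\theta$ on $K$ and $\psi\le\theta$ on $\{s>2A\ell\}$. Also $0\le\psi\le1$. Therefore
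$$(1-\theta)\int_{s>2A\ell}f-\theta t\le\int(1-\psi)(f-g)\le\Gamma.$$
Choose $\theta$ small enough to absorb the multiples of $\theta t$. Then choose $\ell_0\le1/A$ small enough for the required Fourier supports. We obtain
$$t\le2m+C\Gamma,\qquad m=\int_{0<s\le2A\ell}f.\tag{6}$$

#### 2.4.2 Average flatness of the boundary

We use affine approximation numbers of the kind studied in [6]. Put
$$o(z,r)=\inf_{a\text{ affine}}\ \sup_{B(z,r)}|u-a|,\qquad\beta(z)=\sup_{r\ge\ell}(\ell/r)^3o(z,r).$$
For $\mu$-almost every $z$, the tangent function $a_z(x)=\nabla u(z)\cdot(x-z)$ is defined. We have
$$\beta(z)\le(1+|z-z'|/\ell)^3\beta(z'),\qquad0\le s(x)-a_z(x)\le4(1+|x-z|/\ell)^3\beta(z).\tag{7}$$
The first inequality follows from inclusion of balls. For the second, convexity gives
$$s(x)-a_z(x)\le u(x)+u(2z-x)-2u(z)\le4o(z,|x-z|).$$

We also claim that
$$\int_{\partial K}\beta\,d\mu\le C\ell^2.\tag{8}$$
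Let $\zeta$ be an even compactly supported mollifier that is bounded below on $B(0,2)$, and let $\zeta_r$ be its dilation. The supremum of a nonnegative convex function on a ball is at most a constant times its average on the doubled ball. Apply this to $u$ minus a supporting affine function to get $o(x,r)\le C(u*\zeta_r-u)(x)$.

Homogeneity gives $o(z,r)\le o(bz,2r)$ for $1\le b\le2$. Let $\chi\ge0$ be a smooth cutoff equal to one on $B(0,2R)$. For $r\le1$,
$$\int o(z,r)\,\mu(dz)\le C\int\chi\,(u*\zeta_{2r}-u)=C\int u\,(\chi*\zeta_{2r}-\chi)\le Cr^2.$$
For $r\ge1$ the same bound follows from $o\le Rr$. Now (8) follows from $\beta(z)\le8\sum_{j\ge0}8^{-j}o(z,2^j\ell)$.

#### 2.4.3 The boundary measurement

Set $w=\ell^2/(\ell^2+\beta)$ and
$$Q(x)=\ell\int_{\partial K}w(z)\,\kappa_\ell(x-z)\,a_z(x)\,\mu(dz).$$
The Fourier support of $Q$ lies in $B(0,1/\ell)$. Since $\mu(B(x,r))\le Cr^{d-1}$, we have $\|Q\|_\infty\le C\ell$. Also $\|Q\|_1\le C\ell^2$. We may therefore take $\ell^{-3/2}Q$ as the last function.

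We estimate three contributions to $\int Q(f-g)$.

*The interior.* On $K$ we have $Q\le0$, and $f-g\le Ct$ by (4). The contribution is at least $-Ct\ell^2$.

*The negative part of $a_z$ outside $K$.* On $B(z,2^j\ell)\cap\{s>0>a_z\}$, both $s$ and $|a_z|$ are at most $C8^j\beta(z)$, by (7). The coarea formula and convexity of the level sets give
$$|B(z,r)\cap\{0<s\le h\}|\le Chr^{d-1}.$$
Summing over dyadic annuli, with the rapid decay of $\kappa$ and $f\le C$, yields
$$\ell\int_{K^c}\kappa_\ell(x-z)\,(a_z(x))_-f(x)\,dx\le C\beta(z)^2.$$
Since $w\beta^2\le\ell^2\beta$, this contribution is at least $-C\ell^4$ by (8).

*The positive part of $a_z$ outside $K$.* Let $0<s(x)\le2A\ell$ and $z'=x/u(x)$. For $z\in\partial K\cap B(z',\ell)$, (7) gives $w(z)\ge w(z')/8$ and $a_z(x)\ge s(x)-C_1\beta(z')$. These points $z$ have $\mu$-measure at least $c\ell^{d-1}$, so
$$\ell\int w(z)\kappa_\ell(x-z)(a_z(x))_+\,\mu(dz)\ge c\,w(z')\big(s(x)-C_1\beta(z')\big)_+.$$
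The right side is at least $ch$ unless $s(x)\le h(1+\beta(z')/\ell^2)+C_1\beta(z')$. By (8), the exceptional part of the shell has $f$-mass at most $C(h+\ell^2)$. Taking $h$ to be a small multiple of $m$ gives a contribution of at least $cm^2-Cm\ell^2$.

Since $m\le t$, the three estimates imply
$$m^2\le C(\ell^{3/2}\Gamma+\ell^4+t\ell^2).$$
Together with (6), this proves Proposition 2.6. □

### 2.5 Upper bounds

The densities $p$ and $q$ are bounded, by (4). Hence acceptance by the decoders in (2) gives $\Gamma\le C\epsilon e^{\sigma^2/(2\ell^2)}$. Taking $\ell=\ell_0\max(\sigma,\epsilon)$ in (5) proves the first upper bound of Theorem 2.1.

Now let $\sigma\ge\epsilon^{2\alpha}$. By (5), it suffices to arrange $\Gamma\le\ell^{5/2}$ for some $\ell\asymp\lambda$.

If $\sigma^2L\le1$, take $\ell=\sigma/\sqrt{\delta L}$ with $0<\delta/2<1-5\alpha$. Then $\Gamma\le C\epsilon^{1-\delta/2}\le\ell^{5/2}$ for small $\epsilon$.

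If $\sigma^2L>1$, let $M$ be the even integer nearest to $\delta/\lambda$, with $\delta$ a small constant. Put $\ell=4eR/M$. Then $M\le L$, and $M\to\infty$ uniformly in $\sigma$. For any fixed $C$, a small enough $\delta$ ensures
$$(C(1+\sigma\sqrt M))^M\le\epsilon^{-1/2}.$$
Include the decoder of $|x|^M$ in the list, so that Lemma 2.3 applies. Let $T_i$ be the Taylor polynomial of $\psi_i$ of degree $M-1$. Fourier inversion and $\|\widehat\psi_i\|_1\le C\ell^{-d/2}$ give, for real $x$ and complex $z$,
$$|\psi_i-T_i|(x)\le C\ell^{-d/2}\frac{(|x|/\ell)^M}{M!},\qquad|T_i(z)|\le C^M(1+|z|)^M.$$
Acceptance by the decoders of the $T_i$ now gives, by (3),
$$\Gamma\le2\epsilon^{1/2}+C\ell^{-d/2}2^{-M}\le\ell^{5/2}.$$
This completes the upper bounds of Theorem 2.1.

### 2.6 Lower bounds

#### 2.6.1 Alternatives at every body

The tilt $f\propto e^{hx_1}g$ has $H(f,g)\le Ch$ and $\mathrm{TV}(f,g)\ge ch$. This gives the term $\epsilon$.

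The second term comes from [1, Section 5.6]. We recall the argument to show that it is uniform on $\mathcal K_R$. Let $q_b=g*\gamma_b$ for $0<b\le\sqrt2$. Let $X\sim g$, and let $G$ be an independent standard Gaussian vector. Then
$$b^2\Delta q_b(y)=\mathbb E[(|G|^2-d)\,g(y-bG)].$$
Outside $K$, apply Jensen's inequality conditionally on $X+bG$. Inside $K$, subtract $|K|^{-1}$ from $g$ in this formula and use $q_b\ge c$. Both cases give
$$b^4\int\frac{(\Delta q_b)^2}{q_b}\le C\,\mathbb E\big[(|G|^2-d)^2\mathbf 1_{X+bG\notin K}\big]\le Cb.$$
By the heat equation, the alternative $f=g*\gamma_h$ has $H(p,q)\le Ch^2\sigma^{-3/2}$. It puts mass at least $ch$ outside $K$, because each point of $K\setminus(1-h)K$ exits with probability bounded below. Take $h=c\sigma^{3/4}\epsilon^{1/2}$.

#### 2.6.2 An oscillating boundary and its rotation

Let $\sigma>0$. Use polar coordinates $(r,\vartheta)$ in the first two variables. Fix a smooth $\eta(r)$ equal to zero for $r\le1/4$ and to one for $r\ge1/2$. For a small constant $c$, the sets
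$$K_\pm=\{|x|^2\pm cn^{-2}\eta(r)\cos n\vartheta\le1\}$$
are convex and belong to $\mathcal K_2$. Their uniform laws are at total variation distance at least $c'n^{-2}$.

Rotation by $\pi/n$ exchanges the two bodies. Thus $h=g_{K_+}-g_{K_-}$ has angular Fourier modes only at odd multiples of $n$.

The kernel $\gamma_\sigma(y-x)$ depends on $\vartheta$ through $e^{z\cos(\vartheta-\vartheta')}$, where $0\le z\le2|y|/\sigma^2$ for $|x|\le2$. Shift the angular contour by $\pm iv$. This bounds the $k$th Fourier coefficient of the kernel by $e^{-|k|v+z(\cosh v-1)}$ times its angular mean. If $nv\ge1$, it follows that
$$|h*\gamma_\sigma(y)|\le Ce^{-nv}\int_{|x|\le2}e^{2|y|(\cosh v-1)/\sigma^2}\gamma_\sigma(y-x)\,dx.$$
Gaussian integration in $y$ gives
$$\|h*\gamma_\sigma\|_1\le C\exp(-nv+Cv^2e^{2v}/\sigma^2).$$

Take $v=c_0\log(1+n\sigma^2)$ with $c_0\le1/4$ small. Then $ve^{2v}\le c_0n\sigma^2$, so the last bound is at most $Ce^{-nv/2}$.

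Finally take $n=\lceil A/\lambda\rceil$ with $A$ large. Since $\sigma^2/\lambda\ge\sigma\sqrt L$, we have $nv\ge c_0AL$. Hence $H^2\le\|h*\gamma_\sigma\|_1\le\epsilon^2$. Together with (1), this completes Theorem 2.1. □

### 2.7 Estimation at fixed noise

The pair $K_\pm$ gives the lower bound in Corollary 2.2.

For the upper bound, group the bodies in $\mathcal K_R$ according to which cubes of a grid of side $\delta$ they meet. This gives an $O(\delta)$-net in total variation with logarithmic cardinality $O(\delta^{-d})$.

A minimum distance estimate among $k$ densities has expected total variation error at most three times the best error plus $C\sqrt{\log k/N}$ [7, Chapter 6]. Apply this to the convolved net with $\delta=N^{-1/(d+2)}$. The selected body satisfies $H(g_{\widehat K}*\gamma_\sigma,q)\le\delta^{1/4}$ with probability $1-O(\sqrt\delta)$. Now use Theorem 2.1 and $|\widehat K\triangle K|\le C\,\mathrm{TV}(g_{\widehat K},g_K)$. □

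## 3 Polynomial rates from entire defining functions

At fixed noise, Theorem 2.1 gives only a logarithmic rate. We now replace the tangent planes by Taylor polynomials of an entire function vanishing on the boundary. Its growth in $\mathbb C^d$ controls both the approximation error and the variance of the decoder.

### 3.1 Results

An *entire defining function* for $K$ is an entire function $F$ on $\mathbb C^d$, real on $\mathbb R^d$, with $F=0$ and $\nabla F\ne0$ on $\partial K$. It may have other real zeros. It has *growth $(\rho,\tau)$* if $|F(z)|\le Ce^{\tau|z|^\rho}$. Translation preserves this property after an arbitrarily small increase of $\tau$.

From here on $\sigma>0$ is fixed, and constants may depend on $K$, $F$ and $\sigma$.

**Theorem 3.1.** *Let $K$ have an entire defining function of growth $(\rho,\tau)$, with $\rho\ge2$. Then*
$$\omega_K(\sigma,\epsilon)\le\epsilon^{2/(2+\rho)-o(1)},\qquad r_K(\sigma,N)\le N^{-1/(2+\rho)+o(1)}.$$
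*If $\rho=2$ and $2\tau\sigma^2<1$, then $\omega_K(\sigma,\epsilon)\asymp\epsilon^{1/2}$ and $r_K(\sigma,N)\asymp N^{-1/4}$.*

In particular, a body with a polynomial defining function has the rate of the ball at every fixed noise level.

**Theorem 3.2.** *For each $2<\rho<\infty$ there is a positively curved body $K$, with an entire defining function of growth $(\rho,1)$, such that for every $\sigma>0$*
$$\liminf_{\epsilon\downarrow0}\frac{\log\omega_K(\sigma,\epsilon)}{\log\epsilon}=\frac2{2+\rho},\qquad\liminf_{N\to\infty}\frac{\log r_K(\sigma,N)}{\log(1/N)}=\frac1{2+\rho}.$$
*There is also a positively curved body with an entire defining function for which both lower limits are zero.*

Thus an analytic boundary does not guarantee any polynomial rate. We do not claim that the order determines the exponent of each individual body.

Testing a set against a polynomial that changes sign on its boundary is classical in the Markov moment problem. Lewis [8] and Putinar [9] derive Hölder stability in this way, and Kousholt and Schulte [10] derive finite determination of certain convex bodies. There the competitors are bounded by the height of the reference, and the set is the whole positivity set of the polynomial in a fixed container. Here the height and support of the competitor are free, and the defining function may be transcendental.

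### 3.2 Control by finitely many multiples of the defining function

Translate so that $K\in\mathcal K_R$ for some $R$. Put
$$B=B(0,15R),\qquad J=\int_B|s|\,|f-g|.$$
By Lemma 2.4 we may assume $t\le t_0$. Borell's lemma gives $\int_{B^c}f\le Ct^8$. Since $f\le C$, splitting at $|s|=h$ gives $\int_B|f-g|\le Ch+J/h$. Hence
$$t^2\le CJ.\tag{9}$$

The boundary is a smooth hypersurface, and in a thin collar about it $F$ has no other zeros. Let $\chi_*$ be $s$ times a nonnegative continuous cutoff that is supported in this collar and equals one on $\{|s|\le\delta\}$. Choose the $\chi_i$ of Section 2.3 with supports in $\{F\ne0\}$. Below, the index $i$ also takes the value $*$. We claim that
$$J\le C\max_i\Big|\int\chi_i(f-g)\Big|.\tag{10}$$

Put $f_1=\min(f,f(0))$ and $g_1=f(0)\mathbf 1_K$. By (4), they differ from $f$ and $g$ by at most $CD$ on $B$. Log-concavity makes $f_1$ nonincreasing along rays from the origin. Thus $s(f_1-g_1)\ge0$, and along each ray $|f_1-g_1|$ increases toward $\partial K$ from either side.

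It follows that the integral of $s(f_1-g_1)$ over $B\cap\{|s|>\delta\}$ is at most a constant times its integral over $\{\delta/2\le|s|\le\delta\}$. Therefore
$$\int_B|s|\,|f_1-g_1|\le C\int\chi_*(f_1-g_1),$$
which proves (10).

Each quotient $\chi_i/F$ extends continuously to $B$. Approximate it uniformly within $\theta$ by a polynomial $P_i$, and set $F_i=FP_i$. Since $|F|\le C|s|$ on $B$, we have $|F_i-\chi_i|\le C\theta|s|$ there. For small fixed $\theta$, the resulting error $C\theta J$ in (10) can be absorbed. By (9),
$$t^2\le C\max_i\Big|\int_BF_i(f-g)\Big|.\tag{11}$$

### 3.3 Taylor truncation and upper bounds

Each $F_i$ has growth $(\rho,\tau')$ for any fixed $\tau'>\tau$. By Cauchy's estimate on complex lines, its homogeneous part of degree $k$ is bounded by $c_k|z|^k$, where
$$c_0=C,\qquad c_k=C(e\rho\tau'/k)^{k/\rho}.$$
Let $T_i$ be its Taylor polynomial of degree $n$. Then $|F_i-T_i|\le e_n:=C^nn^{-n/\rho}$ on $B$.

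Take an even $M\sim L/\log L$. The hypothesis of Lemma 2.3 holds for small $\epsilon$, so we may assume $\|X\|_{6M}\le C$. For $n\le3M$ this gives
$$\|T_i\|_{L^2(f)}\le\sum_kc_kC^k\le C',\qquad\int_{B^c}|T_i|f\le Ct^4.$$
By (3), the decoders of the $T_i$ have norms, under $p$ and $q$, at most
$$S_n=\sum_{k\le n}c_k\big(C+\sigma\|Z\|_{2k}\big)^k.$$
If they accept $f$, then (11) gives $t^2\le C(\epsilon S_n+e_nt+t^4)$. Since $t_0$ is small,
$$t\le C\big(e_n+\sqrt{\epsilon S_n}\big).\tag{12}$$

For $\rho\ge2$ we have $S_n\le C^nn^{n(1/2-1/\rho)}$. Choose
$$n\sim\frac{2\rho}{2+\rho}\,\frac L{\log L}.$$
Then both terms in (12) are at most $\epsilon^{2/(2+\rho)-o(1)}$.

Suppose $\rho=2$ and $2\tau\sigma^2<1$, and choose $\tau'$ with $2\tau'\sigma^2<1$. The $k$th root of the $k$th term of $S_n$ tends to $\sigma\sqrt{2\tau'}<1$, so $S_n$ is bounded. Taking $n=3M$ gives $t\le C\sqrt\epsilon$. The matching lower bound follows from Theorem 2.1 and monotonicity in $\sigma$. This proves Theorem 3.1. □

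### 3.4 Sharpness for a fixed body

Call a real function $F$ *admissible* if its $C^2$ distance from $|x|^2-1$ on $B(0,2)$ is less than $1/4$. Then
$$K(F)=\{x\in B(0,2):F(x)\le0\}$$
is a positively curved body, and $\nabla F\ne0$ on its boundary. We build the body of Theorem 3.2 by adding one polynomial of high degree at a time.

#### 3.4.1 Polynomials on an algebraic boundary

Let $F_0$ be an admissible polynomial and put $\Sigma=\partial K(F_0)$. This is a connected analytic hypersurface, so some irreducible complex factor $G$ of $F_0$ vanishes on it. Write $F_0=UG$. Since $\nabla F_0\ne0$ on $\Sigma$, neither $U$ nor $\nabla G$ vanishes there. In particular $G$ is the only such factor up to a scalar, so we may take it real, with $U>0$ on $\Sigma$.

Rotate coordinates so that the degree $m$ of $G$ in $x_d$ equals its total degree. Call a polynomial *reduced* if its degree in $x_d$ is less than $m$. Write $\|V\|$ for the sum of the absolute values of the coefficients of $V$, and put $d\varsigma=dS/|\nabla G|$ on $\Sigma$.

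The next lemma is a form of Sadullaev's Bernstein–Walsh inequality on algebraic varieties [11].

**Lemma 3.3.** *For $k\ge1$, every reduced polynomial $V$ of degree at most $k$ satisfies $\|V\|\le C^k\|V\|_{L^2(\varsigma)}$.*

*Proof.* The regular part $\mathcal Z$ of $\{G=0\}\subset\mathbb C^d$ is connected, because $G$ is irreducible. Choose a closed polydisc in the first $d-1$ variables on which the discriminant of $G$ has no zeros. The part $E$ of $\mathcal Z$ over this polydisc is compact. Inverting the Vandermonde matrix of the $m$ roots and then applying Cauchy's estimate gives $\|V\|\le C^k\sup_E|V|$.

Near each of its points, $\Sigma$ is the set of real points in a holomorphic chart of $\mathcal Z$. Apply the two-constants theorem in this chart, one variable at a time, and then along chains of balls in $\mathcal Z$. This gives $0<\theta<1$ and a compact set $E'$, both independent of $V$, such that
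$$\sup_E|V|\le\big(\sup_\Sigma|V|\big)^\theta\big(\sup_{E'}|V|\big)^{1-\theta}.$$
Since $\sup_{E'}|V|\le C^k\|V\|$, we obtain $\|V\|\le C^k\sup_\Sigma|V|$.

In particular, $V$ has Lipschitz constant at most $C^k\sup_\Sigma|V|$ on $B(0,2)$. So $|V|$ exceeds half its maximum on a part of $\Sigma$ of measure at least $C^{-k}$. This gives the $L^2$ bound. □

#### 3.4.2 Hiding a displacement of the boundary

**Lemma 3.4.** *Fix $F_0$ as above, $\rho>2$ and $\sigma>0$. For all large $n$ there are a real polynomial $E_n$ with $|E_n(z)|\le Ce^{-n/\rho}e^{|z|^\rho}$ and a convex body $K'$ such that, for $K_0=K(F_0+E_n)$,*
$$\mathrm{TV}(g_{K'},g_{K_0})\ge C^{-n}n^{-n/\rho},\qquad H(g_{K'}*\gamma_\sigma,g_{K_0}*\gamma_\sigma)\le C^nn^{-n(1/\rho+1/2)}.$$

*Proof.* Put $a=n^{-n/\rho}$ and $E_n=aUx_1^n$. The growth bound follows from $r^ne^{-r^\rho/2}\le(n/e)^{n/\rho}$. Note that $C^na\to0$ for every fixed $C$.

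Fix an integer $j_0\ge1+\rho/2$. For multi-indices $\nu$ with $|\nu|<n$ and $\nu_d<m$, and for $0\le l<j_0$, set
$$e_{\nu,l}=x^\nu(-x_1^n)^l,\qquad e_*=x_1^{j_0n}.$$
Because $\nu_1<n$, these are distinct reduced monomials up to sign. Their number is polynomial in $n$. By Lemma 3.3, their Gram matrix $\mathsf A$ in $L^2(\varsigma)$ satisfies $\|\mathsf A^{-1}\|\le C^n$.

For $v$ in their span with $\|v\|\le1$, let $K_v=K(F_0+aU(x_1^n-v))$. This is a convex body for large $n$. Its boundary has equation $G=a(v-x_1^n)$ and is a normal graph over $\Sigma$ with $C^1$ norm at most $C^na$. Define
$$\Phi_{\nu,l}(v)=a^{-l-1}\int x^\nu G^l(\mathbf 1_{K_v}-\mathbf 1_{K_0}),\qquad\Phi_*(v)=\int_\Sigma e_*v\,d\varsigma.$$
Differentiating the domain gives
$$D\Phi_{\nu,l}(v)[v']=\int_{\partial K_v}\frac{x^\nu(v-x_1^n)^l\,v'}{|\nabla(G-a(v-x_1^n))|}\,dS=\int_\Sigma e_{\nu,l}\,v'\,d\varsigma+O\big(C^n(a+\|v\|)\|v'\|\big).$$
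Thus $D\Phi(v)$ is within $C^n(a+\|v\|)$ of $\mathsf A$. Also $\Phi(0)=0$.

Choose $C_1$ large and then $C_2$ larger. For $|y|\le C_2^{-n}$, the map $v\mapsto v-\mathsf A^{-1}(\Phi(v)-y)$ is a contraction of the ball $\|v\|\le C_1^{-n}$ into itself. Hence this ball contains a $v$ with
$$\Phi_{\nu,l}(v)=0\ \text{ for all }(\nu,l),\qquad\Phi_*(v)=C_2^{-n}.$$

Take $K'=K_v$. It has the same volume as $K_0$, since $\Phi_{0,0}(v)=0$. The last equation gives $\int_\Sigma|v|\,d\varsigma\ge C^{-n}$. The two normal graphs differ by $av/|\nabla G|+O(C^na^2)$. Therefore $h=g_{K'}-g_{K_0}$ satisfies
$$C^{-n}a\le\|h\|_1\le C^na.$$

Next we bound the moments of $h$. In a monomial of degree below $n$, repeatedly express $x_d^m$ through $G$ and terms of lower degree in $x_d$. Each step lowers the degree in $x_d$ and does not raise the total degree. So the monomial is a combination of terms $x^\nu G^l$ with $|\nu|<n$ and $\nu_d<m$, with absolute coefficient sum at most $C^n$.

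The terms with $l<j_0$ integrate to zero against $h$. For the other terms, use $|G|\le C^na$ on the support of $h$. Let $\bar x$ be the centroid of $K_0$ and put $M_\nu=\int(x-\bar x)^\nu h$. We obtain
$$|M_\nu|\le C^na^{j_0}\quad(|\nu|<n),\qquad|M_\nu|\le4^{|\nu|}C^na\quad(|\nu|\ge n).$$

Jensen's inequality gives $g_{K_0}*\gamma_\sigma\ge c\,\gamma_\sigma(\cdot-\bar x)$. As in the moment comparison of [3], it follows that
$$H^2\le C\iint e^{(x-\bar x)\cdot(x'-\bar x)/\sigma^2}h(x)h(x')\,dx\,dx'=C\sum_\nu\frac{M_\nu^2}{\sigma^{2|\nu|}\nu!}\le C^n\big(a^{2j_0}+a^2n^{-n}\big).$$
Finally $a^{j_0}\le an^{-n/2}$, by the choice of $j_0$. □

#### 3.4.3 The limiting body

Start from $|x|^2-1$. At stage $j$, apply Lemma 3.4 to the current polynomial with $\sigma=1/j$, and add $E_{n_j}$. Let $t_j$ and $\epsilon_j$ be the total variation and Hellinger bounds in that lemma. Choose $n_j$ so large that the following hold.

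- $|E_{n_j}(z)|\le2^{-j}e^{|z|^\rho}$, and the $C^2$ norm of $E_{n_j}$ on $B(0,2)$ is at most $2^{-j-3}$.
- $\epsilon_j\le1/j$ and $t_j\ge\max\{2\epsilon_j,\epsilon_j^{2/(2+\rho)+1/j}\}$.
- For $j>1$, the uniform law changes by at most $2^{-j}\min_{i<j}\epsilon_i$ in Hellinger distance.

The limit $F$ is admissible and has growth $(\rho,1)$. The uniform law on $K=K(F)$ is within $\epsilon_j$ of the $j$th uniform law, both in Hellinger distance and in total variation. So for $j\ge1/\sigma$,
$$\omega_K(\sigma,2\epsilon_j)\ge t_j/2.$$
Together with (1) and Theorem 3.1, this gives both lower limits.

For the last assertion, use $\rho=j+2$ at stage $j$. Replace the growth requirement by $|E_{n_j}|\le2^{-j}$ on $\{|z|\le j\}$. The limit is still entire, and the exponents tend to zero. This completes Theorem 3.2. □

## 4 The critical noise level for the rate of the ball

Softening the boundary over a width $h$ changes the latent law by order $h$ and the observed law by order $h^2$. The rate $N^{-1/4}$ requires that no displacement of the boundary can nearly cancel this second-order signal. A separation argument turns that requirement into an entire function vanishing on the boundary.

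### 4.1 Results

In this section $K$ has $C^\infty$ boundary with positive Gauss curvature, and its centroid is at the origin. Write $\partial_n$ for the outward normal derivative.

**Theorem 4.1.** *Let $\sigma>0$. Suppose that $\liminf_{N\to\infty}N^{1/4}r_K(\sigma,N)<\infty$, or that $\liminf_{\epsilon\downarrow0}\epsilon^{-1/2}\omega_K(\sigma,\epsilon)<\infty$. Then there is an entire function $F$, real on $\mathbb R^d$, with $|F(z)|\le Ce^{|z|^2/(2\sigma^2)}$ and*
$$F=0\ \text{ and }\ \partial_nF\ge0\ \text{ on }\partial K,\qquad\int_{\partial K}\frac{dS}{\partial_nF}<\infty.$$

Let $\tau(K)$ be the infimum of those $\tau>0$ for which $K$ has an entire defining function of growth $(2,\tau)$. Set $\tau(K)=\infty$ if there is none. Put
$$\sigma_*(K)=(2\tau(K))^{-1/2}\in[0,\infty].$$

**Theorem 4.2.** *Let $d\in\{2,3\}$, and let $K$ be smooth and positively curved. Then*
$$r_K(\sigma,N)\asymp N^{-1/4}\quad\text{if }0<\sigma<\sigma_*(K),\qquad N^{1/4}r_K(\sigma,N)\to\infty\quad\text{if }\sigma>\sigma_*(K).$$
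*The same dichotomy holds for $\omega_K(\sigma,\epsilon)$ and $\epsilon^{1/2}$. In every dimension $d\ge2$, it holds with $\sigma_*=1$ for the body*
$$\{e^{x_1^2}+x_2^2+\dots+x_d^2\le2\}.\tag{13}$$

For the body (13), the additional factor above the threshold is unbounded, but it is $N^{o(1)}$ by Theorem 3.1. We do not decide the case $\sigma=\sigma_*$. For $d\ge4$, Theorem 4.1 allows $\nabla F$ to vanish on a null subset of the boundary, so the necessary and sufficient conditions need not coincide there.

Theorem 4.1 is a second-order analogue of van der Vaart's theorem [12], which ties regular root-$N$ estimation to the range of the adjoint score operator. Here the function in that range is not given in advance, and the condition constrains its zero set.

### 4.2 Soft boundaries of variable width

By (1), either hypothesis gives a sequence $\epsilon_j\downarrow0$ with $\omega_K(\sigma,\epsilon_j)\le C\sqrt{\epsilon_j}$.

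Work in the real Hilbert space $\mathcal H=L^2(dy/q)$ and its complexification. Note that $H(p,q)\le\|p-q\|_{\mathcal H}$. Jensen's inequality gives $q\ge c\gamma_\sigma$. Hence $k_z=\gamma_\sigma(\cdot-z)$ is an entire $\mathcal H$-valued function of $z\in\mathbb C^d$, with
$$\|k_z\|_{\mathcal H}\le Ce^{|z|^2/(2\sigma^2)}.\tag{14}$$

Let $\mathcal S$ be the closed span of $q$ and of all vectors $\int_{\partial K}a(x)k_x\,dS$ with $a$ smooth. For smooth $v$ on $\partial K$, put $Y_v=\int_{\partial K}v(x)\,\partial_nk_x\,dS$. We claim that there is $c>0$ such that
$$\operatorname{dist}(Y_v,\mathcal S)\ge c\Big(\int_{\partial K}\sqrt v\,dS\Big)^2\qquad\text{for all smooth }v>0.\tag{15}$$

Fix $b=\sqrt v$ and a smooth function $a$. Regard both as functions on the sphere through the Gauss map. Let $\xi$ be the minimum of $1$ and a standard exponential variable, and put $\eta=\xi-\mathbb E\xi$.

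For small $h>0$ and $0\le l\le1$, let $K_h(l)$ be the body whose support function is that of $K$ plus
$$h(l-\mathbb E\xi)\,b+h^2a.$$
Positive curvature ensures that this is a support function. The family increases with $l$ and is Minkowski affine in $l$. Thus $V(x)=\inf\{l\in[0,1]:x\in K_h(l)\}$ is convex, with $\inf\emptyset=\infty$. It follows that
$$\tilde f_h=\mathbb E\,\mathbf 1_{K_h(\xi)}=e^{-V}$$
is log-concave. Let $f_h$ be its normalization.

The boundary of $K_h(\xi)$ is a normal graph over $\partial K$ of height
$$y=h\eta b+h^2(a+\eta^2b_2)+O(h^3),$$
where the smooth function $b_2$ depends only on $b$ and $K$. The mass outside $K$ therefore gives
$$\mathrm{TV}(f_h,g)\ge h\,\frac{\mathbb E\eta_+}{|K|}\int_{\partial K}b\,dS-O(h^2).\tag{16}$$

Let $\mathsf H$ be the sum of the principal curvatures. Integration in normal coordinates gives, in $\mathcal H$,
$$\int_{K_h(\xi)}k_x\,dx-\int_Kk_x\,dx=\int_{\partial K}\Big[y\,k_x+\frac{y^2}2\big(\partial_nk_x+\mathsf Hk_x\big)\Big]dS+O(h^3).$$
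Averaging over $\xi$ removes the term of order $h$. Thus
$$\tilde f_h*\gamma_\sigma=|K|q+h^2Y+O(h^3),\qquad Y=\frac{\mathbb E\eta^2}2\,Y_v+\int_{\partial K}(a+b_3)\,k_x\,dS,$$
where $b_3$ is smooth and does not depend on $a$. After normalization,
$$f_h*\gamma_\sigma-q=\frac{h^2}{|K|}\big(Y-\langle Y,q\rangle q\big)+O(h^3).$$

Since $\|q\|_{\mathcal H}=1$, the vector in parentheses is the projection of $Y$ orthogonal to $q$. The function $a$ is free. So for any $\delta>\operatorname{dist}(Y_v,\mathcal S)$ we can choose $a$ such that
$$H(f_h*\gamma_\sigma,q)\le\delta h^2/|K|$$
for all small $h$. Choose $h$ to make the right side equal to $\epsilon_j$, compare with (16), and let $j\to\infty$. This gives $\int b\,dS\le C\sqrt\delta$ with $C$ independent of $b$, which proves (15).

### 4.3 Construction of the entire function

The square root is concave, so the set
$$\mathcal C=\Big\{Y_v+S:\ v>0\text{ smooth},\ \int_{\partial K}\sqrt v\,dS\ge1,\ S\in\mathcal S\Big\}$$
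is convex. By (15) it has positive distance from zero. A multiple $\varphi$ of the point of least norm in its closure therefore satisfies $\langle\varphi,Y\rangle\ge1$ for all $Y\in\mathcal C$. Since $\mathcal S$ is a subspace, $\varphi$ is orthogonal to $\mathcal S$.

Define
$$F(z)=\int\frac{\varphi(y)k_z(y)}{q(y)}\,dy.$$
This function is entire and real on $\mathbb R^d$, and (14) gives the required growth. Orthogonality to $\mathcal S$ gives $F=0$ on $\partial K$. By homogeneity,
$$\int_{\partial K}v\,\partial_nF\,dS\ge\Big(\int_{\partial K}\sqrt v\,dS\Big)^2$$
for all smooth $v>0$. In particular $\partial_nF\ge0$.

Now take $v=(\partial_nF+\delta)^{-2}$ and put $I_\delta=\int(\partial_nF+\delta)^{-1}dS$. The last inequality gives $I_\delta\ge I_\delta^2$, so $I_\delta\le1$. Letting $\delta\downarrow0$ proves Theorem 4.1. □

### 4.4 The threshold and an explicit body

The case $\sigma<\sigma_*(K)$ of Theorem 4.2 is contained in Theorem 3.1.

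For the converse, let $d\le3$, suppose that one of the lower limits in Theorem 4.1 is finite, and take the function $F$ that it provides. At a zero $x_0$ of the smooth nonnegative function $\partial_nF$ on $\partial K$, we would have $\partial_nF(x)\le C|x-x_0|^2$. But $|x-x_0|^{-2}$ is not locally integrable on a manifold of dimension at most two. Thus $F$ is an entire defining function, and $\tau(K)\le1/(2\sigma^2)$. This means $\sigma\le\sigma_*(K)$.

The body (13) is smooth, positively curved and symmetric. Its defining function
$$e^{-x_1^2/2}\big(e^{x_1^2}+x_2^2+\dots+x_d^2-2\big)$$
has growth $(2,\tau)$ for every $\tau>1/2$. By Theorems 3.1 and 4.1, it remains to show that an entire function $F$ of growth $(2,\tau)$ with $\tau<1/2$ that vanishes on this boundary is zero.

Restrict $F$ to the plane spanned by the first coordinate vector and any real unit vector orthogonal to it. Use coordinates $(x,y)$ in this plane. The complex curve $y^2=2-e^{x^2}$ is smooth. It is also connected, being a double cover of $\mathbb C$ with simple branch points. So $F$ vanishes on the whole curve.

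Fix a real $y$ with $|y|<1$, and write $F(x,y)=A(x^2)+xB(x^2)$. The entire functions $A$ and $B$ have exponential type at most $\tau$, and both vanish on $\log(2-y^2)+2\pi i\mathbb Z$.

By Carlson's theorem, an entire function of exponential type below $\pi$ that vanishes on the integers is zero [13, Chapter 9]. Since $2\pi\tau<\pi$, we get $A=B=0$. Thus $F$ vanishes on an open subset of $\mathbb R^d$, and hence everywhere. This completes Theorem 4.2. □

### 4.5 Alternatives with prescribed mean and covariance

At fixed $\sigma>0$, our testing and inverse bounds remain valid when the alternatives must have the mean and covariance of $g$, as in [1]. The upper bounds are immediate.

For the lower bounds, let $H(p,q)\le\epsilon$ with $\epsilon$ small. Lemma 2.3 with $M=2$, together with (3), shows that the moments of $f$ and $g$ of order at most two differ by $O(\epsilon)$. An affine map $T$ within $O(\epsilon)$ of the identity therefore restores the mean and covariance.

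Comparing conditional Gaussian laws bounds the relative entropy between $(T_\#f)*\gamma_\sigma$ and $p$ by $\mathbb E|TX-X|^2/(2\sigma^2)=O(\epsilon^2)$. Also
$$\mathrm{TV}(T_\#f,g)\ge\mathrm{TV}(f,g)-\mathrm{TV}(T_\#g,g)\ge\mathrm{TV}(f,g)-C\epsilon.$$
So the constrained modulus at radius $C\epsilon$ is at least $\omega_K(\sigma,\epsilon)-C\epsilon$. The correction is negligible, because $\omega_K(\sigma,\epsilon)\ge c\sqrt\epsilon$.
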